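\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{Theorem}{\indent Theorem}
\newtheorem{Lemma}{\indent Lemma}
\newcommand{\DD}{P\ r\ o\ o\ f}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bpi}{\boldsymbol{\pi}}

\begin{document}

\title{\textbf{The Lattice Error of the Symmetric Kullback--Leibler Divergence and the Bartlett Correction in Two-Way Tables}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the plug-in estimator of the symmetric Kullback--Leibler divergence when the two distributions are equal, so that its normal limit degenerates. The number $r$ of symbols is fixed and all probabilities are positive. We prove a chi-square expansion with an explicit term of order $1/n$ and a remainder, in Kolmogorov distance, that is $O(n^{-r/4+\varepsilon})$ for $r\le8$ and $O(n^{-2})$ for $r\ge9$. For rational probabilities, no uniformly smooth approximation improves the exponent $r/4$. The same holds for the Pearson and likelihood ratio statistics. For multinomial two-way tables of any fixed size, we prove that the Bartlett-corrected likelihood ratio statistic is within $o(1/n)$ of its limit, at all positive parameters of the independence model, if and only if the table has at least four degrees of freedom.
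\end{abstract}

{\small\textbf{\textit{Keywords---}} Symmetric KL divergence, Bartlett correction, contingency tables, lattice points, decoupling.}

\section{Introduction}

The symmetric Kullback--Leibler (KL) divergence, or Jeffreys divergence, of two distributions on $\{1,\dots,r\}$ is
$$
\mathcal D^{sym}_{KL}(P_1\|P_2)=\sum_{j=1}^r(P_1(j)-P_2(j))\ln\frac{P_1(j)}{P_2(j)}.
$$
Let $P_1,P_2$ be the conditional laws of a feature $X$ given a binary label $Y$. Rojas and Logachov \cite{RL} obtained a law of large numbers and a central limit theorem for the plug-in estimator. In credit scoring this estimator is called the information value, and it is used to decide whether $P_1=P_2$ \cite{RAR}. Under that hypothesis the variance in the central limit theorem vanishes, and the limit is of chi-square type \cite{Ku}. We ask how accurately the resulting test can be calibrated.

In regular continuous models, a Bartlett correction reduces the chi-square error of the likelihood ratio statistic from $O(n^{-1})$ to $O(n^{-2})$ \cite{BH}. For counts, the distribution function also contains a lattice point remainder, and the classical bounds for it exceed the term that the correction removes. Frydenberg and Jensen \cite{FJ} questioned whether the correction gives any improvement for discrete data. We answer this question for independence in two-way tables of every size. For two samples we also find the exponent of the remainder, up to the point where the error $n^{-2}$ of the continuous case is reached.

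We work with the following model. Let $2\le c\le r$ be fixed, and let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d.\ with
$$
\PP(Y=i,\ X=j)=p_i\pi_j>0,\qquad 1\le i\le c,\quad 1\le j\le r,
$$
where $\bp=(p_i)$ and $\bpi=(\pi_j)$ are probability vectors. Let $N_{ij}$ be the cell counts, $m_i$ the row totals and $s_j$ the column totals. Put $\hat\bp=m/n$, $\hat\bpi=s/n$ and $d=(c-1)(r-1)$. We consider the statistics
\begin{equation}\label{T}
T=T_n=\sum_{j=1}^rs_j\,h\big((N_{ij}/s_j)_{i\le c};\hat\bp\big),\qquad
h(\mathbf u;\bp)=\sum_{i=1}^c\frac{(u_i-p_i)^2}{p_i}+O(|\mathbf u-\bp|^3).
\end{equation}
The function $h$ of two positive probability vectors is assumed to be $C^\infty$ near the diagonal. Its other values, and any convention for empty cells, affect only exponentially small probabilities.

Pearson's statistic has this form. So does the likelihood ratio statistic $G^2$, for which $h=2\sum u_i\ln(u_i/p_i)$. Both are invariant under transposition, so for them $c\le r$ is no restriction. When $c=2$ we identify a probability vector with its first coordinate and write $p=p_1$, $q=1-p$. Then
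\begin{equation}\label{J}
h(u;p)=(u-p)\ln\frac{u(1-p)}{p(1-u)}\qquad\text{gives}\qquad
T_n=\frac{m_1m_2}{n}\,\mathcal D^{sym}_{KL}(\hat P_1\|\hat P_2),
\end{equation}
where $\hat P_i(j)=N_{ij}/m_i$. This is the rescaled estimator of \cite{RL}.

Let $F_d$ and $f_d$ be the distribution function and density of $\chi^2_d$. The term of order $1/n$ in our expansion is described by a polynomial $\beta(x;\bp,\bpi)$ of degree at most two in $x$, defined in Lemma~\ref{l.1}. Put
$$
R=\sum_j\frac1{\pi_j},\qquad B_0=\frac{R-1}{12}\Big(\sum_i\frac1{p_i}-1\Big).
$$
For $G^2$ the polynomial is the constant $2B_0/d$ of Williams \cite{Wi}. For $c=2$ and any $h$, write $h(p+\sqrt{pq}\,z;p)=z^2+h_3z^3+h_4z^4+O(z^5)$ and
$$
\gamma=\frac{q-p}{\sqrt{pq}},\qquad e_3=\gamma+3h_3,\qquad e_4=6h_4-\gamma^2-1,
$$
$$
B_1=\frac{\gamma e_3(R-3r+2)}6+\frac{e_4(R-2r+1)}4,\qquad B_2=\frac{e_3^2(5R-3r^2-6r+4)}{24}.
$$
Then
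\begin{equation}\label{beta}
\beta(x)=\frac{2B_0}d+\frac{2(B_1-B_2)x}{d(d+2)}+\frac{2B_2x^2}{d(d+2)(d+4)}.
\end{equation}
For the symmetric KL divergence, $e_3=-\gamma/2$ and $e_4=\gamma^2+1$.

A test has to estimate its correction from the data, so we allow random thresholds. A \emph{correction} is a smooth function $b(x;\bp,\bpi)$ which, together with each of its derivatives, is bounded uniformly in $x\ge0$ on compact sets of positive $(\bp,\bpi)$. The choice $b=0$ is allowed. Define
$$
\hat x=x\Big(1+\frac{b(x;\hat\bp,\hat\bpi)}n\Big),
$$
$$
\Delta_n=\sup_{x>0}\Big|\PP(T_n\le\hat x)-F_d(x)-\frac{xf_d(x)}n\big(b(x;\bp,\bpi)-\beta(x;\bp,\bpi)\big)\Big|.
$$
Our results are upper and lower bounds for $\Delta_n$.

The closest earlier bounds concern goodness of fit to one known distribution. Yarnold \cite{Ya} obtained the error $O(n^{-1+1/r})$ for Pearson's statistic, and G\"otze and Ulyanov \cite{GU} obtained $O(n^{-1})$ for $r\ge6$. For other divergences, expansions with a discontinuous term go back to \cite{SF}, and Ulyanov and Zubov \cite{UZ} proved rates slower than $1/n$. The order $1/n$ is known for smooth test functions \cite{Ga} and, up to logarithms, for externally randomized statistics \cite{PU}. For tables, the continuous term of order $1/n$ has been used to construct corrections \cite{Wi,TS}, and we claim no novelty for calculations of that kind. Our contribution is the size of the discontinuous term.

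Given the margins, this term is a weighted lattice point remainder for a convex body in $\mathbb R^d$. We expand it by Poisson summation and the Fourier asymptotics of Herz \cite{He}. The order $n^{-(d+1)/4}$ corresponds to Kendall's mean square estimate for a randomly translated body \cite{Ke}. Here we can average only over the integer margins, and the point is to show that this suffices. We use the homogeneity of the divergence through a duality familiar from counting rational points near curves and hypersurfaces, see \cite{Hu}. We also use the decoupling theorem of Bourgain and Demeter \cite{BD}, iterated in the manner of Pramanik and Seeger \cite{PS}.

\section{Main results}

\begin{Theorem}\label{t.1} (\textbf{Expansion for two samples})
Let $c=2$, let $T_n$ be as in \eqref{T}, and let $b$ be a correction. For every $\varepsilon>0$, uniformly on compact sets of positive $(\bp,\bpi)$,
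$$
\Delta_n=O(n^{-r/4+\varepsilon})\quad\text{if }2\le r\le8,\qquad\qquad \Delta_n=O(n^{-2})\quad\text{if }r\ge9.
$$
The same bounds hold for two independent samples of fixed sizes $m_1,m_2$ from $\bpi$, with $\bp=m/n$.
\end{Theorem}

\DD. We first introduce notation that is kept, for all $c$, in the rest of the paper. Fix a small $\eta>0$ and put
$$
M=\sqrt n,\qquad \ell=\ln n,\qquad \delta=M^{\eta-1},\qquad e(u)=e^{2\pi iu},\qquad \|u\|=\operatorname{dist}(u,\ZZ).
$$
Constants in $\ll$, $\asymp$ and $O$ may depend on $c,r,h,b,\eta$, the compact set and the order of a derivative. We write $A\lesssim B$ if $A\ll M^{C\eta}B$, where $C$ depends only on $c,r$. An error is \emph{negligible} if it can be made $O(M^{-N})$ for any prescribed $N$.

Let $\omega=(\hat\bp,\hat\bpi)$, $a=(N_{ij})_{i<c,\,j<r}\in\ZZ^d$ and $a^0=(m_is_j/n)_{i<c,\,j<r}$. Fix $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. We truncate the conditional law of $a$ given the margins:
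$$
w(a)=\frac{\prod_i m_i!\prod_j s_j!}{n!\prod_{i,j}N_{ij}!}\prod_{i<c,\ j\le r}\chi\Big(\frac{N_{ij}-m_is_j/n}{M\ell}\Big).
$$
Let $\nu$ be the probability of the margins multiplied by $\prod_j\chi((s_j-n\pi_j)/(M\ell))$, and by the analogous product for $m$ if $m$ is random. We call its support the \emph{window}, and write $\EE_\nu$ for summation against $\nu$. By Hoeffding's inequality, replacing the true law by $\nu w$ has a negligible effect. We extend factorials to real arguments by the gamma function. By Stirling's formula, $w\ll M^{-d}$ and $\nu\ll M^{-k}$, where $k$ is the number of free random margins. Each differentiation multiplies these bounds by $O(\ell/M)$. Finally, put
$$
I(\xi,\rho)=\int_{T\le\rho^2}w(a)e(-\xi\cdot a)\,da,\qquad
\varphi(t)=\EE_\nu\sum_aw(a)e(t(T-\hat x)).
$$

Now let $c=2$. It suffices to treat fixed $m$, with $p=m_1/n$. Indeed, the expectation of a smooth bounded function of $\hat\bp$ differs from its value at $\bp$ by $O(1/n)$, so averaging the expansion over $m$ adds $O(n^{-2})$.

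We apply Lemma~\ref{l.3}, which bounds $\Delta_n$ by a low frequency term $\mathcal L$ and a high frequency term $\mathcal H$. Take
$$
L_0=M^{2-3\eta}\ \ (r\ne3),\qquad L_0=M^{3/2-3\eta}\ \ (r=3),
$$
$$
L_1=L_0\ \ (r\le3),\qquad L_1=M^{\min(r/2,4)+\eta}\ \ (r\ge4).
$$
Lemma~\ref{l.4} gives $\mathcal L\lesssim M^{-r/2}$. This proves the theorem for $r\le3$. For $r\ge4$ it gives
\begin{equation}\label{red}
\Delta_n\ll M^{-4}+M^{-r/2+C\eta}+\sup\mathcal H,\qquad
\mathcal H=\int_{L_0}^{L_1M^\eta}|\varphi(t)|\frac{dt}t,
\end{equation}
where only $x\le\ell^{3/2}$ occurs in the supremum.

The table has the law of independent Poisson variables with means $np_i\pi_j$, conditioned on the row totals. The conditioning event has probability $\asymp M^{-2}$. Hence $\nu w=C_n\prod_jw_j(N_{1j},s_j)$ with $C_n\asymp M^2$, where, for scalars $a,s$ and $\lambda_j=n\pi_j$,
$$
w_j(a,s)=e^{-\lambda_j}\frac{(p\lambda_j)^a(q\lambda_j)^{s-a}}{a!\,(s-a)!}\,
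\chi\Big(\frac{a-ps}{M\ell}\Big)\chi\Big(\frac{s-\lambda_j}{M\ell}\Big).
$$
Derivatives of $w_j$ of order $k\ge0$ are $\ll M^{-2}(\ell/M)^k$. Write $h(u)=h(u;p)$ and
\begin{equation}\label{S}
g(a,s)=s\,h(a/s),\qquad S_j(t,\theta)=\sum_{z\in\ZZ^2}w_j(z)e(tg(z)+\theta\cdot z).
\end{equation}

The factor $e(-t\hat x)$ depends only on $s$. For $t\le M^{4+2\eta}$, the derivatives of $t\hat x$ of order at least two in the variable $(s-n\bpi)/M$ are $\lesssim1$. Remove the affine part, multiply by a cutoff equal to one on the window, and apply Fourier inversion. On the window, this writes $e(-t\hat x)$ as an integral of characters of $s$ against a measure of total variation $\lesssim1$. Each character only translates the argument $\theta$ of each $S_j$. Detecting the two constraints by integration in $\theta$ and using H\"older's inequality, we obtain
\begin{equation}\label{hold}
|\varphi(t)|\lesssim M^2\sum_{j=1}^r\int_{[0,1]^2}|S_j(t,\theta)|^r\,d\theta.
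\end{equation}

Split $\mathcal H$ into ranges $L\le t\le2L$. If $L\le M^3$, Lemma~\ref{l.5} gives $S_j\lesssim M^{-1/2}$. By \eqref{hold} and the fourth moment in Lemma~\ref{l.7}, the range contributes
$$
\lesssim M^2\cdot M^{-4}\cdot M^{-(r-4)/2}=M^{-r/2}.
$$
Ranges with $L>M^3$ occur only for $r\ge6$. There $S_j\lesssim L^{1/2}M^{-2}$, and the sixth moment gives the contribution
$$
\lesssim L^{-1}(L/M^4)^{(r-6)/2}.
$$
For $r=6,7,8$ this is at most $M^{-r/2}$. For $r\ge9$ we use $S_j\lesssim L^{1/2}M^{-2}$ for two factors only, and the bound $S_j\lesssim M^{-1/28}$ of Lemma~\ref{l.5} for the other $r-8$. The contribution is then $\lesssim M^{-4-1/28}$. Inserting these bounds in \eqref{red} and taking $\eta$ small proves the theorem. $\Box$

\begin{Theorem}\label{t.2} (\textbf{Expansion for larger tables})
Let $3\le c\le r$, with both margins random. There is $\kappa=\kappa(c,r)>0$ such that $\Delta_n=O(n^{-1-\kappa})$ for every statistic \eqref{T} and every correction, uniformly on compact sets of positive $(\bp,\bpi)$.
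\end{Theorem}

\DD. Apply Lemma~\ref{l.3} with $L_0=L_1=M^{2+\eta}$. It is enough to show that $\mathcal L\lesssim M^{-5/2}$. The frequencies in $\mathcal L$ satisfy $|\xi|\le\sqrt x\,M^{1+2\eta}$.

The phase $H$ in Lemma~\ref{l.2} is $\sum\xi_{ij}m_is_j/n$ plus a function whose derivatives of order $k$ in $(m,s)$ are $\ll M^{2+3\eta-2k}$. On the window, the $s$-gradient of that function is a constant vector $\theta$ plus $O(M^{-1+4\eta})$. Poisson summation in $s$ and integration by parts show that the sum over $s$ is negligible unless
\begin{equation}\label{bil}
\Big\|\frac1n\sum_{i<c}\xi_{ij}m_i+\theta_j\Big\|\le M^{-1+5\eta},\qquad j=1,2.
\end{equation}

Let $\xi'=(\xi_{ij})_{i,j\le2}$, with singular values $\sigma_1,\sigma_2\lesssim M$. Fix the free coordinates of $m$ other than $m_1,m_2$. The expressions in \eqref{bil} vary by $\lesssim1$ on the window. So the solutions $(m_1,m_2)$ lie in $\lesssim1$ rectangles with sides $\lesssim M/(1+\sigma_1)$ and $\lesssim M/(1+\sigma_2)$. Their number is $\lesssim M^2/(1+|\det\xi'|)$, and the term of $\mathcal L$ indexed by $\xi$ is
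$$
\lesssim\frac{(M|\xi|)^{-(d+1)/2}}{1+|\det\xi'|}.
$$
By the divisor bound, $\lesssim K^2$ integer matrices $\xi'$ with entries $O(K)$ have a given determinant. Thus the range $K\le|\xi|<2K$ contributes $\lesssim M^{-(d+1)/2}K^{(d-5)/2}$. Since $d\ge4$ and $1\le K\lesssim M$, this is $\lesssim M^{-5/2}$. $\Box$

\begin{Theorem}\label{t.3} (\textbf{Lower bound})
Let $2\le c\le r$, let $\bp,\bpi$ be positive and rational, and fix a statistic \eqref{T} and a correction. There are an integer $n_0$, a compact interval $\mathcal I\subset(0,1]$ and $c_0>0$ with the following property. For every sequence $\widetilde F_n$ that is bounded in $C^{d+1}(\mathcal I)$, and all sufficiently large multiples $n$ of $n_0$,
$$
\sup_{x\in\mathcal I}|\PP(T_n\le\hat x)-\widetilde F_n(x)|\ge c_0\,n^{-(d+1)/4}.
$$
In particular, the exponent $r/4$ in Theorem~\ref{t.1} cannot be increased.
\end{Theorem}

\DD. Choose $n_0$ so that all $n_0p_i\pi_j$ are integers. Let $|\cdot|_*$ be the norm of Lemma~\ref{l.2} at $\omega=(\bp,\bpi)$. Let $\xi^0$ have one entry $n_0$ and all others zero, and put $\vartheta=|\xi^0|_*$. Take $0<\rho_0\le1/2$ and a nonzero $\psi\ge0$ in $C_c^\infty(\rho_0,2\rho_0)$. With $x=\rho^2$, consider
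$$
J_n=\int\psi(\rho)e(M\vartheta\rho)\,\PP(T\le\hat x)\,d\rho.
$$
Here $\sqrt{\hat x}=\rho+O(1/n)$, also after differentiation in $\rho$. Integration in $\rho$ turns the indicator into a smooth function of $a$. So Poisson summation gives, up to a negligible error,
$$
J_n=\EE_\nu\sum_{\xi\in\ZZ^d}\int\psi(\rho)e(M\vartheta\rho)\,I(\xi,\sqrt{\hat x})\,d\rho.
$$
The term $\xi=0$ is negligible by \eqref{Wder}. For $\xi\ne0$, the two phases given by Lemma~\ref{l.2} have $\rho$-derivatives $M(\vartheta\mp|\xi|_*(1+o(1)))$. The values $|\xi|_*$ form a discrete set. Integration by parts therefore bounds every term by $O((M|\xi|)^{-N})$, except the finitely many with the minus sign and $|\xi|_*=\vartheta$.

Write $m=n\bp+M\mu$ and $s=n\bpi+Mv$. For the remaining terms,
$$
M\vartheta\rho-H(\xi,\sqrt{\hat x})=-\xi\cdot a^0+O\big(\rho_0(1+|\mu|+|v|)\big),
$$
with a constant independent of $\rho_0$. Moreover,
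$$
\xi\cdot a^0\equiv\sum\xi_{ij}(p_iMv_j+\pi_jM\mu_i)+\sum\xi_{ij}\mu_iv_j\pmod1.
$$
The first sum defines a character of the residues modulo $n_0$ of the free coordinates of $(M\mu,Mv)$. By the multinomial local limit theorem, these residues are asymptotically uniform and independent of $(\mu,v)$. The vectors $\mu,v$ converge to independent centered Gaussian vectors.

Hence $\EE_\nu e(-\xi\cdot a^0)$ has a limit $\Omega(\xi)$, which is zero when the character is nontrivial. When it is trivial, conditioning on $\mu$ shows that $\Omega(\xi)$ is an average of centered Gaussian characteristic functions, so $\Omega(\xi)>0$. This is the case for $\xi^0$. By \eqref{lead},
$$
(M\vartheta)^{(d+1)/2}J_n=C_d\int\psi(\rho)\rho^{(d-1)/2}e^{-\rho^2/2}
\Big(\sum_{|\xi|_*=\vartheta}\Omega(\xi)+O(\rho_0)+o(1)\Big)d\rho.
$$
For small fixed $\rho_0$ we get $|J_n|\gg M^{-(d+1)/2}$. Put $\mathcal I=[\rho_0^2,4\rho_0^2]$. The integral defining $J_n$, with $\widetilde F_n(\rho^2)$ in place of the probability, is $O(M^{-d-1})$ by integration by parts. Subtracting the two integrals proves the claim. $\Box$

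\begin{Theorem}\label{t.4} (\textbf{Bartlett correction})
Let $2\le c\le r$, with both margins random. Fix a statistic \eqref{T} and $1\le x_0<\infty$, and put
$$
\mathcal R_n=\sup_{0<x\le x_0}\Big|\PP\Big(T_n\le x\Big(1+\frac{\beta(x;\hat\bp,\hat\bpi)}n\Big)\Big)-F_d(x)\Big|.
$$
Then $\mathcal R_n=o(1/n)$ for all positive $(\bp,\bpi)$ if and only if $d\ge4$. In that case the error without the correction has exact order $1/n$. If $c=2$, as for the symmetric KL divergence \eqref{J}, then $\mathcal R_n$ satisfies the bounds of Theorem~\ref{t.1}. For $G^2$ the supremum may be taken over all $x>0$.
\end{Theorem}

\DD. Choose a correction equal to $\beta$ for $x\le x_0$; for $G^2$, the constant $\beta$ is itself a correction. Then $\mathcal R_n\le\Delta_n$. If $d\ge4$, then either $c=2$ and $r\ge5$, or $c\ge3$. So $\Delta_n=o(1/n)$ by Theorem~\ref{t.1} or Theorem~\ref{t.2}. The same theorems with $b=0$ give the uncorrected order, since $\beta(0)>0$. If $d\le3$, Theorem~\ref{t.3} with $\widetilde F_n=F_d$ gives $\limsup n\mathcal R_n>0$ at every rational parameter. $\Box$

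\medskip
Thus the correction fails to give $o(1/n)$ exactly for the $2\times2$, $2\times3$ and $2\times4$ tables. The lower bound concerns a supremum over critical values. We do not remove the $\varepsilon$ in Theorem~\ref{t.1}, and for $c\ge3$ we do not determine the best exponent.

\section{Auxiliary results}

Throughout this section $n$ is large and the margins lie in the window.

\begin{Lemma}\label{l.1}
Let $W(y)=\int_{T\le y}w(a)\,da$. There is a polynomial $\beta(y;\omega)$ of degree at most two in $y$, with coefficients smooth in $\omega$, such that for $0<y\le4\ell^{3/2}$
\begin{equation}\label{Wexp}
W(y)=F_d(y)-n^{-1}yf_d(y)\beta(y;\omega)+O(n^{-2}),
\end{equation}
\begin{equation}\label{Wder}
W^{(k)}(y)\ll y^{d/2-k}e^{-y/4},\qquad k\ge1.
\end{equation}
We have $\beta(0)=2B_0/d$. For $G^2$ the polynomial is constant, and for $c=2$ it is given by \eqref{beta}.
\end{Lemma}

\DD. In this proof $(\bp,\bpi)$ stands for $\omega$. Put $u=(a-a^0)/n$. Then $T=n\Gamma(u;\omega)$ and $G^2=n\Gamma_0(u;\omega)$, where $\Gamma,\Gamma_0$ are smooth and vanish to second order at zero, with the same positive definite Hessian. Stirling's formula gives, where the cutoffs equal one,
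\begin{equation}\label{stir}
w(a)=(2\pi n)^{-d/2}A_0(u;\omega)\exp\big(-n\Gamma_0(u;\omega)/2+E_n(u;\omega)/n\big).
\end{equation}
Here $A_0$ is smooth and positive, $E_n$ has uniformly bounded derivatives, and $E_n=E+O(n^{-2})$ with $E$ smooth and
$$
E(0;\omega)=\frac1{12}\Big(\sum_i\frac1{p_i}+\sum_j\frac1{\pi_j}-1-\sum_{i,j}\frac1{p_i\pi_j}\Big)=-B_0.
$$
The Morse lemma with parameters gives a smooth local diffeomorphism $\Psi(\cdot\,;\omega)$ fixing zero, with $\Gamma(\Psi(z))=|z|^2$. Substitute
\begin{equation}\label{morse}
a=a^0+n\Psi(z/M;\omega),\qquad T=|z|^2,\qquad w(a)\,da=V(z)\,dz.
\end{equation}
For $|z|\le3\ell^{3/4}$, every derivative of $V$ in $(z,\omega)$ is $\ll e^{-|z|^2/3}$. Polar coordinates give \eqref{Wder}. Taylor's formula gives
$$
V(z)=v_0(\omega)(2\pi)^{-d/2}e^{-|z|^2/2}\Big(1+\sum_{k=1}^3M^{-k}V_k(z;\omega)+O\big(M^{-4}(1+|z|)^{12}\big)\Big),
$$
where $V_k$ is a polynomial of degree at most $3k$ with the parity of $k$. The odd terms integrate to zero over balls, so
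$$
W(y)=v_0\Big(F_d(y)+n^{-1}\sum_{k=0}^3c_kF_{d+2k}(y)\Big)+O(n^{-2}).
$$
For integer margins, Poisson summation shows that $\int w$ differs negligibly from $\sum w$, and hence from one. Therefore $v_0=1$ and $\sum c_k=0$, first for rational $\omega$ and then by continuity. The identities $F_{k+2}-F_k=-2f_{k+2}$ and $f_{k+2}(y)=yf_k(y)/k$ now give \eqref{Wexp}. Since $V_2(0)=-B_0$, we get $\beta(0)=2B_0/d$.

To identify the coefficients, fix $\theta\ge0$ and put $\tau=(1+2\theta)^{-1}$. Then
$$
\int e^{-\theta T}w\,da=\tau^{d/2}\Big(1+n^{-1}\sum c_k\tau^k+o(n^{-1})\Big).
$$
For $G^2$, Laplace's method gives $(\lambda/2\pi)^{d/2}\int A_0e^{-\lambda\Gamma_0/2}du=1+B/\lambda+O(\lambda^{-2})$, the integral being over a small neighbourhood of zero. Taking $\lambda=n/\tau$ in \eqref{stir} yields $\sum c_k\tau^k=B\tau-B_0$. Thus $B=B_0$ and $\beta$ is constant.

For $c=2$, use the coordinates $\zeta_j=(N_{1j}-ps_j)/\sqrt{pqs_j}$. Expanding \eqref{stir} and $T$ gives $\sum c_k\tau^k=\EE(Z_1^2/2+Z_2)+\mathrm{const}$, where
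$$
Z_1=\sum_j\frac1{\sqrt{\pi_j}}\Big(\Big(\frac\gamma6-\theta h_3\Big)\zeta_j^3-\frac\gamma2\zeta_j\Big),\qquad
Z_2=\sum_j\frac1{\pi_j}\Big(\frac{2+\gamma^2}4\zeta_j^2-\Big(\frac{1+\gamma^2}{12}+\theta h_4\Big)\zeta_j^4\Big),
$$
and $\zeta$ is centered Gaussian with covariance $\tau(\mathbf I(j=k)-\sqrt{\pi_j\pi_k})$. Wick's formula gives
\begin{align*}
\tfrac12\EE Z_1^2&=\tfrac1{12}\tau(\gamma+e_3(\tau-1))^2(R-3r+2)+\tfrac18\tau e_3^2(\tau-1)^2(R-r^2),\\
\EE Z_2&=\tfrac14\tau(2+\gamma^2)(R-r)-\tfrac14\tau(1+\gamma^2-e_4(\tau-1))(R-2r+1).
\end{align*}
Subtracting the value at $\tau=1$, we find $\sum c_k\tau^k=(\tau-1)(B_0+(B_1-B_2)\tau+B_2\tau^2)$. This is \eqref{beta}. $\Box$

\begin{Lemma}\label{l.2}
Let $\xi\in\ZZ^d\setminus\{0\}$, $M^{-1+\eta/4}\le\rho\le2\ell^{3/4}$ and $\Lambda=M\rho|\xi|$. Let $H(\xi,\rho)$ be the maximum of $\xi\cdot a$ over real $a$ in the support of $w$ with $T\le\rho^2$. Then
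$$
H(\xi,\rho)=\xi\cdot a^0+\Lambda\,\Theta(\xi/|\xi|,\rho/M,\omega),
$$
where $\Theta$ is smooth and $|\xi|_\omega:=|\xi|\Theta(\xi/|\xi|,0,\omega)$ is a Euclidean norm. For every $N$,
$$
I(\xi,\rho)=\rho^d\Lambda^{-(d+1)/2}\Big(A(\xi,\rho)e(-H(\xi,\rho))+\overline{A(-\xi,\rho)}\,e(H(-\xi,\rho))\Big)+O(M^\eta\Lambda^{-N}),
$$
where $A$ and all its derivatives in $(\ln\rho,\omega)$ are $O(M^\eta)$. For fixed $\xi$, and $\rho$ in a compact subset of $(0,\infty)$,
\begin{equation}\label{lead}
\rho^d\Lambda^{-(d+1)/2}A(\xi,\rho)=(C_d+o(1))\,\rho^{(d-1)/2}e^{-\rho^2/2}(M|\xi|_\omega)^{-(d+1)/2},
\end{equation}
where $C_d\ne0$ depends only on $d$.
\end{Lemma}

\DD. Put $\epsilon=\rho/M$. By \eqref{morse},
$$
I(\xi,\rho)=\rho^de(-\xi\cdot a^0)\int_{|z|\le1}V(\rho z)e(-\Lambda\phi(z))\,dz,\qquad
\phi(z)=\frac{\xi\cdot\Psi(\epsilon z;\omega)}{\epsilon|\xi|}.
$$
The phase is smooth in all its parameters, including at $\epsilon=0$, where it is a nonzero linear form. For small $\epsilon$ it has no critical point in the ball. On the sphere it has exactly two, a nondegenerate maximum and a nondegenerate minimum, and they depend smoothly on the parameters. The maximum value is $\Theta$, and $|\xi|_\omega=|\Psi'(0;\omega)^\top\xi|$.

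Apply the divergence theorem $N$ times with the field $\nabla\phi/|\nabla\phi|^2$. This gives integrals over the sphere with factors $\Lambda^{-1},\dots,\Lambda^{-N}$, and a remainder of the stated size. Expand these integrals by stationary phase with parameters \cite[Theorems 7.7.5 and 7.7.6]{Ho}; for $d=1$ they are sums of two terms. The coefficients are linear combinations of derivatives of $V(\rho z)$ at the critical points, with smooth bounded weights. This proves the expansion and the bounds for $A$. Under the conditions of \eqref{lead}, $\phi$ tends to a linear form of norm $|\xi|_\omega/|\xi|$, and $V$ tends to the standard Gaussian density. Rotation invariance then gives \eqref{lead}. $\Box$

\begin{Lemma}\label{l.3}
Let $M\le L_0\le L_1\le M^5$, $L_0\le M^{2+\eta}$ and $x_*=M^{2\eta}/L_0$. Put
$$
\mathcal L=\sup_{|y|\le x/2}\ \sum_{0<|\xi|\le\sqrt xL_0\delta}\big|\EE_\nu I(\xi,\sqrt{\hat x+y})\big|,\qquad
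\mathcal H=\int_{L_0}^{L_1M^\eta}|\varphi(t)|\frac{dt}t.
$$
Then
$$
\Delta_n\ll n^{-2}+L_1^{-\min(1,d/2)}+x_*^{d/2}+\sup(\mathcal L+\mathcal H),
$$
where the supremum is over $x_*\le x\le\ell^{3/2}$ and the two corrections $b$ and $0$. If $L_0=L_1$, the term $\mathcal H$ may be omitted.
\end{Lemma}

\DD. First let $x_*\le x\le\ell^{3/2}$. Convolve the indicators of $(-\infty,\pm1/L_1]$ with $L_1\phi_1(L_1\cdot)$, where $\phi_1\in C_c^\infty(-1,1)$ is a probability density. This gives a majorant and a minorant of the indicator of $(-\infty,0]$. It suffices to estimate $\EE_\nu\sum_aw(a)f(T-\hat x)$ when $f$ is either of them.

Let $\phi_0$ be a Schwartz function with $\hat\phi_0=1$ on $[-1,1]$, and put $f_0=f*L_0\phi_0(L_0\cdot)$. If $L_0=L_1$, take $f_0=f$ instead. The Fourier transform of $f-f_0$ vanishes for $|t|\le L_0$ and is $\ll|\hat\phi_1(t/L_1)/t|$. So $f-f_0$ contributes $O(\mathcal H)$ and a negligible error.

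Apply Poisson summation in $a$ to $w(a)f_0(T-\hat x)$. Since $xL_0\ge M^{2\eta}$, this function and its derivatives are negligible where $T>2x$. Where $T\le2x$, we have $\nabla T\ll\sqrt x/M$, and derivatives of $T$ of order $k\ge2$ are $\ll M^{2-2k}$. Each differentiation therefore costs $O(L_0\sqrt x/M)$. Integration by parts removes the frequencies $|\xi|>\sqrt xL_0\delta$.

The function $f_0$ is a superposition of indicators of $(-\infty,y]$, against a measure of bounded total variation whose part in $|y|>x/2$ is negligible. Hence the other nonzero frequencies contribute $O(\mathcal L)$. For $\xi=0$, note that $\phi_0$ has integral one and that all its higher moments vanish. By Taylor's formula and \eqref{Wder}, the convolution with $\phi_0$ changes this term by $O((xL_0)^{-N})$. By \eqref{Wder} again, the term equals $\EE_\nu W(\hat x)+O(L_1^{-\min(1,d/2)})$.

Now use \eqref{Wexp}, the relation $\hat x/x=1+b/n$, and the fact that $\omega$ has mean $(\bp,\bpi)$ and covariance $O(1/n)$. Uniformly in $x$,
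$$
\EE_\nu W(\hat x)=F_d(x)+n^{-1}xf_d(x)\big(b(x;\bp,\bpi)-\beta(x;\bp,\bpi)\big)+O(n^{-2}).
$$

For $x<x_*$, bound the probability by $\PP(T\le2x_*)$, up to a negligible error, and use the case just proved with $b=0$. The approximating function is $O(x_*^{d/2})$ there. For $x>\ell^{3/2}$, both the probability and the approximating function differ negligibly from one. $\Box$

\medskip
In the remaining lemmas $c=2$, $m$ is fixed and $p=m_1/n$. Let $U$ be the inverse of $h'$ near $p$, so that $U(0)=p$. Define the scaled Legendre transform
$$
\Phi_t(k)=kU(k/t)-t\,h(U(k/t)).
$$
For $t>0$ and small $k/t$,
\begin{equation}\label{Phi}
\Phi_t'(k)=p+O(|k|/t),\qquad\Phi_t''(k)\asymp1/t,\qquad\partial_t\Phi_t(k)\ll k^2/t^2.
\end{equation}

\begin{Lemma}\label{l.4}
Let $L_0=M^{2-3\eta}$ if $r\ne3$, and $L_0=M^{3/2-3\eta}$ if $r=3$. Then $\mathcal L\lesssim M^{-r/2}$, uniformly for $x_*\le x\le\ell^{3/2}$.
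\end{Lemma}

\DD. Fix $y$ and a range $K\le|\xi|<2K$. Put $\rho=\sqrt x$ and $\tau=MK/\rho$, so that $1\le K\le\rho L_0\delta$ and $M\rho K\le M^{2-\eta}$.

Regard $H=H(\xi,\sqrt{\hat x+y})$ as a function of $(s_1,\dots,s_{r-1})$. Since $\xi\cdot a^0$ is linear in $s$, the derivatives of $H$ of order $k\ge2$ are $\ll M^{2-\eta-2k}$. We may thus absorb the nonlinear part of $H$ in the amplitude of Lemma~\ref{l.2}, and each differentiation still costs $O(\ell/M)$. By Poisson summation in $s$, the $\nu$-average of the first term in that lemma is negligible unless each coordinate of $\nabla H(n\bpi)$ is within $\delta$ of an integer. Call such a $\xi$ \emph{resonant}. The second term is the conjugate of the first term for $-\xi$.

A resonant frequency contributes $\lesssim\rho^{(r-2)/2}(MK)^{-r/2}$. It remains to show that their number satisfies
\begin{equation}\label{count}
\mathcal N\lesssim K(K/\rho)^{(r-2)/2}.
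\end{equation}
For $r=2$ this is trivial.

Put $\xi_r=0$. At $s=n\bpi$, let $u_j=N_{1j}/s_j$ describe the real table at which $H$ is attained. There are Lagrange multipliers $\alpha$ and $t>0$ with
\begin{equation}\label{lagr}
\xi_j=\alpha+th'(u_j),\qquad\sum_j\pi_j(u_j-p)=0,\qquad\sum_j\pi_jh(u_j)=\frac{\hat x+y}n.
\end{equation}
The last two equations give $\max u_j-p\asymp p-\min u_j\asymp\rho/M$. Hence $t\asymp\tau$ and $\xi_j-\alpha\ll K$. Differentiating the constrained maximum, we get
$$
\partial_{s_j}H=\Phi_t(\xi_j-\alpha)-\Phi_t(\xi_r-\alpha)+O(txM^{-4}),
$$
and the error is $O(\delta)$.

Put $k_j=\xi_j-\lfloor\alpha\rfloor$. These integers are $O(K)$ and determine $\xi$. Round $t$ to a point $t'\asymp\tau$ of a grid with spacing $\tau/K$; there are $O(K)$ such points. By \eqref{Phi},
$$
\Phi_t(\xi_j-\alpha)=\Phi_{t'}(k_j)-p(\alpha-\lfloor\alpha\rfloor)+O(K/\tau),
$$
and $K/\tau=\rho/M\le\delta$. So a resonant $\xi$ satisfies, for all $i,j$,
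\begin{equation}\label{res}
\|\Phi_{t'}(k_i)-\Phi_{t'}(k_j)\|\ll\delta,\qquad u_j=U(k_j/t')+O(1/\tau).
\end{equation}

\emph{The case $r=3$.} By \eqref{res}, the number
$$
(k_2-k_3)\Phi_{t'}(k_1)+(k_3-k_1)\Phi_{t'}(k_2)+(k_1-k_2)\Phi_{t'}(k_3)
$$
is within $O(K\delta)=o(1)$ of an integer. By the mean value theorem for divided differences, its absolute value is $\asymp\tau^{-1}\prod_{i<j}|k_i-k_j|$. This is $\ll K^3/\tau\le\rho^3M^{-4\eta}=o(1)$, so the integer is zero. Two of the three differences are $\asymp K$, and therefore the third is $\ll\delta\tau/K\lesssim1/\rho$. Thus $\mathcal N\lesssim K\min(K,1/\rho)$, which implies \eqref{count}.

\emph{The case $r\ge4$.} Fix $t'$. Let $Z$ count the pairs of integers $k,k'\ll K$ with $\|\Phi_{t'}(k)-\Phi_{t'}(k')\|\ll\delta$, with sufficiently large constants. For $l\ne0$, the function $k\mapsto\Phi_{t'}(k)-\Phi_{t'}(k-l)$ is monotone, with derivative of size $\asymp|l|/\tau$. Its total variation is $\ll K^2/\tau\ll1$. Hence
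$$
Z\ll K+\sum_{1\le l\ll K}(1+\delta\tau/l)\lesssim K/\rho.
$$
At the cost of a constant factor, fix the indices at which $u_j$ is largest and smallest, and call them $1$ and $2$. The pair $(k_3,k_4)$ has at most $Z$ values. Given $k_3$, each of $k_5,\dots,k_r$ has at most $\sqrt Z$ values, because any two admissible values form a pair counted by $Z$.

These data determine $(k_1,k_2)$ up to $O(1)$ choices. Indeed, let $u,u'$ be two solutions with the same data. By \eqref{res}, $u_j-u_j'\ll1/\tau$ for $j\ge3$. Subtracting the constraints in \eqref{lagr} gives
$$
\sum_{j=1}^2\pi_j(u_j-u_j')\ll\frac1\tau,\qquad
\sum_{j=1}^2\pi_jh'(\tilde u_j)(u_j-u_j')\ll\frac\rho{M\tau},
$$
with $\tilde u_j$ between $u_j$ and $u_j'$. Since $h'(\tilde u_1)\asymp-h'(\tilde u_2)\asymp\rho/M$, we obtain $u_j-u_j'\ll1/\tau$ for $j=1,2$ too. By \eqref{res}, $k_j-k_j'\ll1$. Consequently $\mathcal N\ll K\max_{t'}Z^{(r-2)/2}$, and \eqref{count} follows. $\Box$

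\medskip
We now fix $j$, write $S=S_j$ and $\lambda=\lambda_j$, and study the sum \eqref{S}.

\begin{Lemma}\label{l.5}
Uniformly in $\theta$,
$$
S(t,\theta)\lesssim M^{-1/2}+t^{1/2}M^{-2}\quad(M\le t\le M^5),\qquad
S(t,\theta)\lesssim M^{-1/28}\quad(M^3\le t\le2M^{4+2\eta}).
$$
\end{Lemma}

\DD. Let $\theta\in[0,1]^2$. Poisson summation and the substitution $a=us$ give
$$
S=\sum_{k,l\in\ZZ}\iint s\,w_j(us,s)\,e(s\psi(u))\,ds\,du,\qquad
\psi(u)=th(u)+(\theta_1-k)u+\theta_2-l.
$$
Integration by parts in the original variables removes the terms with $|k|+|l|>M^6$. The amplitude is $O(1)$ and is supported where $u-p\ll\ell/M$ and $s-\lambda\ll M\ell$. Differentiation costs $O(M\ell)$ in $u$ and $O(\ell/M)$ in $s$.

If $|k|>\delta t$, then $|\psi'|\gg\delta t$ and the term is negligible. Otherwise $\psi$ has the critical point $u_*=U((k-\theta_1)/t)$, and $\psi(u_*)=\theta_2-l-\Phi_t(k-\theta_1)$. Insert the cutoff $\chi((u-u_*)\sqrt t/\delta)$. The complementary part is negligible, because $|s\psi'|\gg M^2t|u-u_*|$ and each integration by parts in $u$ gains a factor $O(M^{-2\eta})$.

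On the remaining part, $\psi(u)=\psi(u_*)+O(\delta^2)$. Integration in $s$ makes this part negligible unless $|\psi(u_*)|\le2\delta$. In that case we bound it by the area of its support, which is $\lesssim t^{-1/2}$. Up to a negligible error,
$$
S\lesssim t^{-1/2}\,\#\{|k|\le\delta t:\ \|\Phi_t(k-\theta_1)-\theta_2\|\le2\delta\}.
$$
We use the following estimate \cite{BS,HS}. If $|f''|\asymp\sigma$ on an interval of length $N\ge1$ and $0<\epsilon<1/4$, then the number of integers $k$ in it with $\|f(k)\|\le\epsilon$ is
$$
\ll N\sigma^{1/3}+N\epsilon+(\epsilon/\sigma)^{1/2}+1.
$$
With $\sigma=1/t$, it gives $S\lesssim t^{1/6}M^{-1}+t^{1/2}M^{-2}+M^{-1/2}$. The first term is a weighted geometric mean of the other two. This proves the first bound.

For the second, use the coordinates $(D,s)$, where $D=a-ps$. At $(0,\lambda)$ we have $\partial_D^2\partial_s^2g=2h''(p)/\lambda^3$. The fourth derivative of $g$ along the lattice direction $(k,1)$ is $((k-p)\partial_D+\partial_s)^4g$. It is a polynomial of degree at most four in $k-p$, with one coefficient $\asymp M^{-6}$. So for some $k\in\{0,\dots,4\}$ its size is $\asymp M^{-6}$ at that point, and then on the whole support of $w_j$.

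Van der Corput's estimate \cite[Theorem 5.13]{Ti} states that if $|f^{(4)}|\asymp\sigma$ on an interval of length $N\ge1$, then $\sum e(f(k))\ll N\sigma^{1/14}+N^{3/4}\sigma^{-1/14}$. Apply it, with partial summation, on the $O(M\ell)$ lattice lines of the chosen direction. With $\sigma=tM^{-6}$ we get $S\lesssim\sigma^{1/14}+M^{-1/4}\sigma^{-1/14}\lesssim M^{-1/28}$. $\Box$

\begin{Lemma}\label{l.6}
Let $\lambda'\asymp M^2$ and $1\le A\lesssim M$. The number of pairs $z,v\in\ZZ^2$ with
$$
|z-(p\lambda',\lambda')|\ll M\ell,\qquad|v|\ll M\ell,\qquad|\det(z,v)|\ll AM
$$
is $\lesssim AM^2$.
\end{Lemma}

\DD. The vector $v=0$ gives $\lesssim M^2$ pairs. The conditions imply $|v_1-pv_2|\lesssim1$, so there are $\lesssim K$ admissible vectors with $|v|\asymp K\ge1$. Fix one, and let $k\ll K$ be the greatest common divisor of its coordinates. The determinant takes $\ll1+AM/k$ values. Each value confines $z$ to a line, which contains $\ll1+M\ell k/K$ admissible points. The product of these bounds is $\lesssim AM^2/K$. Summing over $v$ and dyadic $K$ proves the lemma. $\Box$

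\begin{Lemma}\label{l.7}
We have
$$
\frac1L\int_L^{2L}\!\!\int_{[0,1]^2}|S|^4\,d\theta\,dt\lesssim M^{-4}\qquad(L\ge M^{2-3\eta}),
$$
$$
\frac1L\int_L^{2L}\!\!\int_{[0,1]^2}|S|^6\,d\theta\,dt\lesssim M^{-2}L^{-1}\qquad(M^2\le L\le M^{4+2\eta}).
$$
\end{Lemma}

\DD. Fix a Schwartz function $\zeta$ with $|\zeta|\ge1$ on $[-2,2]$ and with Fourier transform supported in $[-1,1]$.

\emph{Fourth moment.} Insert $|\zeta(t/L)|^4$, integrate over all real $t$, and expand. Since $w_j\ll M^{-2}$, it suffices to show that $\lesssim M^4$ quadruples in the support satisfy
$$
z_1+z_2=z_3+z_4,\qquad\Delta g:=g(z_1)+g(z_2)-g(z_3)-g(z_4)\lesssim M^{-2}.
$$
Write $z_{1,2}=z\pm(v+v')/2$ and $z_{3,4}=z\pm(v-v')/2$, where $2z,v,v'\in\ZZ^2$. Put $D=\det(z,v)$, $D'=\det(z,v')$ and $E=\det(v,v')$. We may assume $|D|\le|D'|\ll M^3\ell$. The identity $Ez=D'v-Dv'$ gives $E\ll|D'|\ell/M$.

The Hessian of $g$ at $\tilde z=(a,s)$, evaluated on $(v,v')$, is $s^{-3}h''(a/s)\det(\tilde z,v)\det(\tilde z,v')$. Therefore
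\begin{align*}
\Delta g&=\frac{h''(p)}{\lambda^3}\iint_{[-1/2,1/2]^2}(1+O(\ell/M))(D-\sigma'E)(D'+\sigma E)\,d\sigma\,d\sigma'\\
&=\frac{h''(p)}{\lambda^3}\big(DD'(1+O(\ell/M))+O(M^4\ell^4)\big).
\end{align*}
It follows that $|DD'|\lesssim M^4$.

Let $B\ge1$ be the smallest power of two with $|D'|\le M^2B$. Then $B\lesssim M$ and $|D|\lesssim M^2/B$. By Lemma~\ref{l.6}, applied to $2z$, there are $\lesssim M^3/B$ pairs $(z,v)$. For each $z$ there are $\lesssim MB$ vectors $v'$, since the second coordinate of $v'$ confines the first to an interval of length $O(B)$. Summing over $B$ gives $\lesssim M^4$ quadruples.

\emph{Sixth moment.} We use decoupling for the parabola \cite[Theorem 1.1]{BD}. Suppose that $\hat f$ is supported in $\{|y_1|\le1,\ |y_2-y_1^2|\le Q^{-2}\}$. Partition $[-1,1]$ into intervals $J$ of length $\asymp1/Q$, and let $f_J$ be the Fourier restriction of $f$ to $J\times\mathbb R$. Then, for every $\epsilon>0$,
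\begin{equation}\label{dec}
\|f\|_{L^6(\mathbb R^2)}^2\ll_\epsilon Q^\epsilon\sum_J\|f_J\|_{L^6(\mathbb R^2)}^2.
\end{equation}

For a set $\mathcal E$ of lattice points in the support of $w_j$, let $S_{\mathcal E}$ be the corresponding part of $S$, and put
$$
[\mathcal E]=\Big(\frac1L\int_{\mathbb R}|\zeta(t/L)|^6\int_{[0,1]^2}|S_{\mathcal E}|^6\,d\theta\,dt\Big)^{1/6}.
$$
The \emph{width} of $\mathcal E$ is the diameter of $\{a/s:(a,s)\in\mathcal E\}$. Let
$$
L_*=\min(L,M^4),\qquad Q=(\ell\sqrt{L_*})^{1/5},\qquad\sigma_k=Q^{-k}\ell/M\quad(0\le k\le5).
$$
The whole support has width $O(\sigma_0)$. Also $\sigma_5=M^{-1}L_*^{-1/2}$ and $\ell/M\ll Q^{-2}$.

We claim that for $k\le4$, a set $\mathcal E$ of width $O(\sigma_k)$ can be partitioned into sets $\mathcal E'$ of width $O(\sigma_{k+1})$ with $[\mathcal E]^2\lesssim\sum[\mathcal E']^2$. Let $u_0$ be one of the ratios $a/s$ in $\mathcal E$, and now put $D=a-u_0s\ll M^2\sigma_k$. Then
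$$
\tilde g:=g-sh(u_0)-h'(u_0)D=\frac{h''(u_0)}{2\lambda}D^2+O(M^2\sigma_k^2\,\ell/M).
$$
The phase of $S_{\mathcal E}$ is $\theta_1'D+\theta_2's+t\tilde g$, where $\theta_1'=\theta_1+th'(u_0)$ and $\theta_2'=\theta_2+u_0\theta_1+th(u_0)$.

Fix $\theta_2'$, and regard $\zeta(\theta_1'/N)\zeta(t/L)S_{\mathcal E}$ as a function of $(\theta_1',t)$, with $N$ large. Its Fourier transform is supported in boxes of size $2/N\times2/L$ centered at the points $(D,\tilde g)$. We have $1/L\le M^2\sigma_k^2Q^{-2}$. After rescaling the two axes, the boxes therefore lie within $O(Q^{-2})$ of the unit parabola. Apply \eqref{dec} with $D$-intervals of length $\asymp M^2\sigma_k/Q$ whose endpoints avoid the finitely many values of $D$.

Integrate in $\theta_2'\in[0,1]$, use Minkowski's inequality, normalize by $N$ and let $N\to\infty$. The $\theta_2'$-integral of each $|S_{\mathcal E'}|^6$ is periodic in $\theta_1'$, so the limit is $[\mathcal E]^2\lesssim\sum[\mathcal E']^2$. Since $a/s=u_0+D/s$, each $\mathcal E'$ has width $\ll\sigma_k/Q+\sigma_k\ell/M\ll\sigma_{k+1}$. This proves the claim.

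Five applications partition the support into sets $\mathcal E$ of width $O(\sigma_5)$. Orthogonality in $\theta$ gives $[\mathcal E]^6\ll M^{-12}|\mathcal E|^5$. Two points $z,z'$ of the same set satisfy $\det(z,z'-z)\ll M^4\sigma_5=AM$, where $A=M^2L_*^{-1/2}\in[1,M]$. By Lemma~\ref{l.6}, $\sum|\mathcal E|^2\lesssim AM^2$. Also $\sum|\mathcal E|\lesssim M^2$, so H\"older's inequality gives $\sum|\mathcal E|^{5/3}\lesssim M^2A^{2/3}$. The sixth moment is therefore
$$
\lesssim M^{-12}\Big(\sum|\mathcal E|^{5/3}\Big)^3\lesssim M^{-6}A^2=M^{-2}L_*^{-1}\lesssim M^{-2}L^{-1}.\qquad\Box
$$

\end{document}
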